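\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathcal E}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\Sn}{\mathcal S^n}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\AutV}{\operatorname{Aut}(\VV)}
\newcommand{\DerV}{\operatorname{Der}(\VV)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A rank-one principle for nonconvex shifted variational problems on Euclidean Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
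\maketitle

\begin{quote}{\small
\textbf{Abstract}.
Jeong and Sossa (arXiv:2403.09578) showed that the local optimizers of $F(x-a)$ over an automorphism invariant set operator commute with $a$ if $F$ is a strictly convex spectral function or norm, such as a Schatten $p$-norm with $p>1$. We determine what replaces this principle for $0<p<1$, and for a general class of functions that promote low rank. On an orbit in a simple Euclidean Jordan algebra, every local minimizer is global, and it is unique up to automorphisms fixing $a$. It arises from $a$ by orthogonal rank-one perturbations, one for each level set of the spectral shift function, and it commutes with $a$ exactly when all these sets are intervals. Local maximizers always commute with $a$, and they match the two spectra by a cyclic shift. As applications, we obtain the best possible form of the concave Mirsky inequality, and we reduce the minimization of a redescending robust loss over an orbit, a problem with spurious local minimizers, to submodular minimization.

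\bigskip
{\it Mathematics Subject Classification}: 17C20, 15A42, 49J52, 90C26

{\it Keywords}: Euclidean Jordan algebra, commutation principle, Schatten quasi-norm, spectral shift function, submodular function.
}\end{quote}

\section{Introduction}

Let $\VV$ be a Euclidean Jordan algebra. Given $a\in\VV$, a spectral function $F$ and a weakly spectral set $\EE$ (the terminology is recalled in Section~\ref{sec:back}), consider the problem
\begin{equation}\label{shifted}
\left\{\begin{array}{ll}
{\rm Minimize/Maximize}& F(x-a)\\
\text{subject to}& x\in\EE.
\end{array}\right.
\end{equation}
By extending the commutation principles of \cite{RSS,GJ} to nonsmooth functions, Jeong and Sossa \cite{JS} proved the following result.

\begin{theorem}\label{th:JS}
If $F$ is a strictly convex function or a strictly convex norm, then every local solution of \eqref{shifted} operator commutes with $a$.
\end{theorem}

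Massey, Rios and Sossa \cite{MRSo} weakened the hypothesis to strict Schur-convexity. Under it, they also proved that local solutions are global when $\VV$ is simple and $\EE$ is an orbit $\OO_b$, generalizing a theorem of Massey, Rios and Stojanoff \cite{MRSt} on Hermitian matrices. The model for all these results is the Schatten norm $\|w\|_p=(\sum_i|\lambda_i(w)|^p)^{1/p}$ with $p>1$.

We ask what happens on the other side of $p=1$. For $0<p<1$ the objective is neither convex nor locally Lipschitz, and it rewards corrections $x-a$ of low rank. The same question arises for the losses of robust statistics, which are convex near zero and concave farther out. In both cases the commuting points can be the wrong ones.

\begin{example}\label{ex:two}
Let $a,b$ be real symmetric matrices with spectra $(2,0)$ and $(3,1)$. As $x$ runs through $\OO_b$, the eigenvalues of $x-a$ are $1\pm\rho$ with $\rho\in[0,2]$, and $x$ commutes with $a$ exactly when $\rho\in\{0,2\}$. For $0<p<1$, both endpoints are local \emph{maximizers} of $(1+\rho)^p+|1-\rho|^p$. The only local minimizer is $\rho=1$, where $x-a$ has rank one.
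\end{example}

\begin{example}\label{ex:cauchy}
Let $F(w)=\sum_i\log(1+\lambda_i(w)^2)$, $a=\Diag(1,\dots,6)$ and $b=a+0.9I$. The trace of $x-a$ is constant on $\OO_b$ and $\log(1+t^2)$ is convex on $[-1,1]$. Hence $b$ is a local minimizer of $F(x-a)$ on $\OO_b$, with value $6\log 1.81>3.5$. It is not global. The two spectra interlace, so $x-a$ has rank one for some $x\in\OO_b$, and the value there is $\log(1+5.4^2)<3.41$.
\end{example}

The answer is governed by the spectral shift function
\[
\xi(t)=\#\{i:\lambda_i(b)>t\}-\#\{i:\lambda_i(a)>t\}.
\]
We prove that, in a simple algebra, \emph{every local} minimizer $\bx$ of $\|x-a\|_p$ on $\OO_b$ satisfies
\begin{equation}\label{value}
\|\bx-a\|_p^p=\sum_{k\ge1}\Big(|\{\xi\ge k\}|^p+|\{\xi\le-k\}|^p\Big)\qquad(0<p<1),
\end{equation}
where $|\cdot|$ is Lebesgue measure, and we give $\bx$ explicitly.

Several earlier results bear on the global optimal value for matrices. The least rank of $x-a$ goes back to Thompson \cite{Th}. Hundertmark and Simon \cite{HS} bounded convex integrals of $|\xi|$ by the singular values of the perturbation. Their bound, applied to the positive and negative parts of $x-a$, shows that the right side of \eqref{value} is a lower bound for Hermitian matrices, and we do not claim that inequality as new. For integer spectra with $\xi\ge0$, the lengths $|\{\xi\ge k\}|$ form the dominance-largest partition occurring in a skew Schur function; see \cite{Mc}. For singular values there is the concave Mirsky inequality \cite{Au,YS,Fo}, and Drury \cite{Dr} studied when trace functions are maximized at commuting matrices. We know of no earlier description of the local solutions of \eqref{shifted} for the functions considered here.

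Our results are the following.
\begin{itemize}
\item[-] Theorem~\ref{th:main} concerns strictly sparsifying functions (Definition~\ref{def:sp}), a class that contains the Schatten quasi-norms. On an orbit in a simple algebra, all local minimizers are global, and they are all equivalent to one explicit direct sum of rank-one perturbations. Theorem~\ref{th:transfer} characterizes the local minimizers on any weakly spectral set in any algebra.
\item[-] Theorem~\ref{th:max} shows that Theorem~\ref{th:JS} survives for the maximizers of these functions. The maximum on an orbit is attained at one of $n$ cyclic matchings.
\item[-] Corollary~\ref{cor:mirsky} improves the concave Mirsky inequality to a bound that is attained for every pair of singular value lists.
\item[-] Theorem~\ref{th:robust} solves problems such as Example~\ref{ex:cauchy} globally, by an exact reduction to the minimization of a submodular function of $n$ variables.
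\end{itemize}

Section~\ref{sec:back} introduces the objects involved. Section~\ref{sec:main} treats local minimizers and maximizers, and Section~\ref{sec:app} contains the two applications. Two auxiliary lemmas are proved in the Appendix.

\section{Notation and background}\label{sec:back}

Throughout, $\VV$ has rank $n$, unit $e$ and inner product $\ip xy=\tr(x\circ y)$. The vector $\lambda(x)$ lists the eigenvalues of $x$ in nonincreasing order. A function $F$ is \emph{spectral} if $F=f\circ\lambda$ with $f:\R^n\to\R$ symmetric, and $F$ and $f$ are always related in this way. A set is \emph{weakly spectral} if it is invariant under the automorphism group $\AutV$. This is a compact group of orthogonal maps, whose Lie algebra $\DerV$ consists of the derivations. We write $\OO_b=\{Xb:X\in\AutV\}$.

\subsection{Euclidean Jordan algebras and irreducible pairs}

Put $L_xy=x\circ y$ and $P_x=2L_x^2-L_{x^2}$. For an idempotent $c$, let $\VV(c,t)$ be the eigenspace of $L_c$ for $t\in\{0,\frac12,1\}$. For a Jordan frame $\{e_i\}$ and $i\neq j$, let $\VV_{ij}=\VV(e_i,\frac12)\cap\VV(e_j,\frac12)$. We use the Peirce multiplication rules and the following facts from \cite{FK}.

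\begin{itemize}
\item[(J1)] Two elements $a,b$ \emph{operator commute}, that is $L_aL_b=L_bL_a$, if and only if they are diagonal in a common Jordan frame. So the set $\ZZ(a)$ of elements that operator commute with $a$ is the subalgebra $\bigoplus_c\VV(c,1)$, where $c$ runs over the spectral idempotents of $a$.
\item[(J2)] If $h\in\VV_{ij}$, then $h^2=\frac12\|h\|^2(e_i+e_j)$. If $h^2=e$, then $P_h\in\AutV$. If $q$ is a primitive idempotent, then $P_qy=\ip qy q$. Each $L_xL_y-L_yL_x$ is a derivation.
\item[(J3)] Let $\VV$ be simple. Then $\VV(c,1)$ is simple for $c\ne0$, the spaces $\VV_{ij}$ have a common dimension $d\ge1$, and $\AutV$ is transitive on ordered Jordan frames. In particular $\OO_b=\{x:\lambda(x)=\lambda(b)\}$. By the classification, $\VV$ contains the algebra $\Sn$ of real symmetric matrices as a unital subalgebra. We fix the standard copy.
\end{itemize}

Let $\ZZ(a,x)=\ZZ(a)\cap\ZZ(x)$. By \cite[Proposition~2]{JS}, $\ZZ(a)$ is the orthogonal complement of the tangent space $\{Da:D\in\DerV\}$ of $\OO_a$. Therefore
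\begin{equation}\label{range}
\{D_1x-D_2a: D_1,D_2\in\DerV\}=\ZZ(a,x)^\perp .
\end{equation}

A nonzero idempotent $c\in\ZZ(a,x)$ is said to \emph{reduce} the pair $(a,x)$. In that case $a,x\in\VV(c,1)\oplus\VV(c,0)$, and $a_c,x_c$ denote the components in $\VV(c,1)$. An element of $\VV(c,1)$ operator commutes with $a$ in $\VV$ if and only if it does so with $a_c$ in $\VV(c,1)$, and likewise for $x$. The pair is \emph{irreducible} if $\ZZ(a,x)=\R e$. Any Jordan frame $\{c_\ell\}$ of the subalgebra $\ZZ(a,x)$ splits $(a,x)$ into irreducible pairs $(a_\ell,x_\ell)$ in the algebras $\VV(c_\ell,1)$. We fix such a frame and call these pairs the \emph{blocks} of $(a,x)$.

\subsection{Sparsifying functions}

Schur-convexity says that $f$ grows when two coordinates move apart with their sum fixed. We require instead that $f$ decrease until one of the two coordinates vanishes, and grow afterwards.

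\begin{definition}\label{def:sp}
A symmetric function $f:\R^n\to\R$ is \emph{sparsifying} if, for all $\sigma,u_3,\dots,u_n\in\R$, the function
\[
g(\rho)=f(\sigma+\rho,\sigma-\rho,u_3,\dots,u_n)
\]
is nonincreasing on $[0,|\sigma|]$ and nondecreasing on $[|\sigma|,\infty)$. It is \emph{strictly sparsifying} if both monotonicities are strict.
\end{definition}

We call $\rho$ the \emph{half-gap} of the two coordinates. In the strict case, $|\sigma|$ is the only local minimizer of $g$ on $[0,\infty)$, and no $\rho>0$ is a local maximizer. Both classes are stable under freezing some coordinates and under replacing $f(u)$ by $f(-u)$.

\begin{example}\label{ex:sp}
Let $\phi:\R\to[0,\infty)$ vanish at $0$ and be concave on $(-\infty,0]$ and on $[0,\infty)$. Then $\phi$ is lower semicontinuous and monotone on each half-line. The function $f(u)=\sum_i\phi(u_i)$ is sparsifying, by concavity for $\rho\le|\sigma|$ and by monotonicity for $\rho\ge|\sigma|$. It is strictly sparsifying if the concavity is strict, as for $|t|^p$ with $0<p<1$ and for $\log(1+|t|)$. The number of nonzero coordinates is a nonstrict example. A strict example that is not separable is $\|u\|_1-\|u\|_2$.
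\end{example}

\subsection{The layers of the spectral shift function}\label{sec:layers}

For $\alpha,\beta\in\R^n$ put $N_\alpha(t)=\#\{i:\alpha_i>t\}$ and $\xi=N_\beta-N_\alpha$. The \emph{layers} of $(\alpha,\beta)$ are
\[
I_k=\{t:\xi(t)\ge k\},\qquad I_{-k}=\{t:\xi(t)\le-k\}\qquad(k\ge1).
\]
Exactly $\max\xi-\min\xi\le n$ of them are nonempty. Let $\omega(\alpha,\beta)\in\R^n$ consist of the nonzero numbers $\sgn(k)|I_k|$, completed by zeros and arranged in nonincreasing order. If primes refer to a second pair $(\alpha',\beta')$, then
\begin{equation}\label{lip}
\sum_{k\neq0}\big||I_k|-|I_k'|\big|\le\int_\R|\xi-\xi'|\le\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1 .
\end{equation}
In particular $\omega$ is continuous.

Let $\varepsilon=\pm1$, let $s_1>\dots>s_m$, and let $z\in\R^m$ have positive entries. The eigenvalues $t_1,\dots,t_m$ of $\Diag(s)+\varepsilon zz^T$ satisfy the secular identity
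\[
\prod_j\frac{\zeta-t_j}{\zeta-s_j}=1-\varepsilon\sum_i\frac{z_i^2}{\zeta-s_i}.
\]
Its classical consequences (see \cite{GE}) are as follows. We have $t_1>s_1>\dots>t_m>s_m$ if $\varepsilon=1$, and $s_1>t_1>\dots>s_m>t_m$ if $\varepsilon=-1$. Each such $t$ comes from exactly one positive $z$, given by L\"owner's formula
\begin{equation}\label{lowner}
z_i^2=\frac{\prod_j|t_j-s_i|}{\prod_{j\ne i}|s_j-s_i|}.
\end{equation}
Moreover $N_t-N_s=\varepsilon\one_J$ and $\|z\|^2=|J|$, where $J=\bigcup_i[s_i,t_i)$ if $\varepsilon=1$ and $J=\bigcup_i[t_i,s_i)$ if $\varepsilon=-1$. These intervals are the connected components of $J$. Thus $J$ and $\varepsilon$ determine the pair of matrices
\[
M(J,\varepsilon)=\big(\Diag(s),\ \Diag(s)+\varepsilon zz^T\big).
\]

\begin{definition}
The \emph{layered pair} of $(\alpha,\beta)$ is the direct sum of the pairs $M(I_k,\sgn k)$, over all nonempty layers, and of a pair $(C,C)$. Here $C$ is the diagonal matrix of those entries of $\alpha$ that have not been used as some $s_i$.
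\end{definition}

This is a well-defined pair in $\Sn$. Indeed, the number of layers that use a given point as an $s_i$ is the upward jump of $\xi$ there, which is at most the multiplicity of the point in $\alpha$.

\begin{example}
For $\alpha=(4,1,0)$ and $\beta=(5,3,2)$, the layers are $I_1=[0,3)\cup[4,5)$ and $I_2=[1,2)$, so $\omega(\alpha,\beta)=(4,1,0)$. The first block has $s=(4,0)$, $t=(5,3)$ and $z=\frac12(1,\sqrt{15})$. The second block is the pair of scalars $(1,2)$.
\end{example}

\section{The rank-one principle}\label{sec:main}

Call $(a,x)$ a \emph{minimal} (\emph{maximal}) \emph{pair for $f$} if it is a local minimizer (maximizer) of $(a',x')\mapsto F(x'-a')$ on $\OO_a\times\OO_x$. If $c$ reduces $(a,x)$, let $f_c$ be the function obtained from $f$ by freezing the eigenvalues of the part of $x-a$ in $\VV(c,0)$.

Our first lemma holds for every symmetric $f$. It rests on a submersion argument that goes back to Horn \cite{Ho}; for Jordan algebras see \cite[Lemma~5.3]{MRSo}.

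\begin{lemma}\label{lem:block}
Let $\VV$ be simple, let $\bx$ be a local minimizer (maximizer) of $F(x-a)$ on $\OO_{\bx}$, and let $c$ reduce $(a,\bx)$.
\begin{itemize}
\item[$(a)$] $(a_c,\bx_c)$ is a minimal (maximal) pair for $f_c$ in $\VV(c,1)$.
\item[$(b)$] If this pair is irreducible, then $\lambda(\bx_c-a_c)$ is a local minimizer (maximizer) of $f_c$ among the vectors with the same coordinate sum.
\end{itemize}
\end{lemma}

\begin{proof}
The map $X\mapsto Xa$ from $\AutV$ onto $\OO_a$ is open. So each $a'\in\OO_a$ near $a$ equals $Xa$ with $X$ near the identity, and $F(x'-a')=F(X^{-1}x'-a)$. This proves $(a)$ for $c=e$. In general, moving $a_c$ and $\bx_c$ along their orbits in $\VV(c,1)$ preserves the eigenvalues of $a$ and $\bx$, and $(a)$ follows from (J3).

If the pair is irreducible, \eqref{range} shows that $(a',x')\mapsto x'-a'$ is a submersion at $(a_c,\bx_c)$ into the elements of $\VV(c,1)$ with the same trace as $\bx_c-a_c$. It is therefore open there, which gives $(b)$.
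\end{proof}

For a strictly sparsifying $f$, part $(b)$ will force each block of a local minimizer to be a perturbation of rank at most one. The next lemma, proved in the Appendix, puts such pairs in normal form.

\begin{lemma}\label{lem:normal}
Let $\VV$ be simple. Suppose that in each block of $(a,x)$ the element $x_\ell-a_\ell$ has at most one nonzero eigenvalue, and put $\mu_\ell=\tr(x_\ell-a_\ell)$. Then an automorphism maps $(a,x)$ to a block diagonal pair in $\Sn$, with the blocks in any prescribed order. The $\ell$th block is a pair of equal scalars if $\mu_\ell=0$, and is $M(J_\ell,\sgn\mu_\ell)$ for some set $J_\ell$ otherwise.
\end{lemma}

We call $J_\ell$ the \emph{support} of the block. The main step is to compare the supports of two blocks. As in Horn's work on eigenvalue inequalities \cite{Ho}, we count the signs of a second variation.

\begin{lemma}\label{lem:two}
Let $\VV$ be simple and let $(a,x)$ be a minimal pair for a strictly sparsifying $f$. Suppose that it consists of two blocks as in Lemma~\ref{lem:normal}, with nonzero traces $\mu,\mu'$ and supports $J,J'$. If $\mu\mu'>0$, then one of $J,J'$ contains the other. If $\mu\mu'<0$, then $J\cap J'=\emptyset$.
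\end{lemma}

\begin{proof}
We may rename the blocks, and we may exchange $a$ and $x$ while replacing $f(u)$ by $f(-u)$. So assume that $\mu>0$ and $\mu\ge\mu'$. Let $c,c'$ be the units of the blocks, $m,m'$ their ranks, and $s,t\in\R^m$ and $s',t'\in\R^{m'}$ their spectra, as in Section~\ref{sec:layers}. Then
\[
w:=x-a=\mu q+\mu'q'
\]
with primitive idempotents $q\in\VV(c,1)$ and $q'\in\VV(c',1)$. The space $\HH=\VV(c,\frac12)$ has dimension $dmm'$. We suppose that the conclusion fails and derive a contradiction.

\medskip
\emph{Step 1: $\ZZ(a,x)=\R c+\R c'$.}
The blocks are irreducible, so $\{c,c'\}$ is a Jordan frame of $\ZZ(a,x)$. It suffices to show that $\ZZ(a,x)\cap\HH=\{0\}$. By (J2), applied in $\ZZ(a,x)$, a nonzero $h$ in this intersection can be scaled so that $h^2=e$. The automorphism $P_h$ fixes $a$ and $x$, since each of them shares a frame with $h$, and $P_hc=h^2-c=c'$. So $P_h$ carries one block onto the other. Then $\mu=\mu'$ and $J=J'$, contrary to our supposition.

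Since $q-q'\in e^\perp$ and $\ip{q-q'}{c}=1$, formula \eqref{range} now gives
\begin{equation}\label{onto}
\{D_1x-D_2a-\tau(q-q'): D_1,D_2\in\DerV,\ \tau\in\R\}=e^\perp .
\end{equation}

\emph{Step 2: the case $\mu=\mu'$.}
Choose $h\in\VV(q,\frac12)\cap\VV(q',\frac12)$ with $h^2=q+q'$. By \eqref{onto} and the submersion theorem, for small $\eta\ne0$ there is $(a',x',\tau)\in\OO_a\times\OO_x\times\R$, tending to $(a,x,0)$ as $\eta\to0$, such that
\[
x'-a'=\mu(q+q')+\tau(q-q')+\eta h .
\]
The nonzero eigenvalues of this element are $\mu\pm\sqrt{\tau^2+\eta^2}$. Hence $F(x'-a')<F(w)$ by Definition~\ref{def:sp}, which contradicts minimality. From now on $\mu>\mu'$.

\medskip
\emph{Step 3: the second variation.}
For $h\in\HH$ let $D_h=4(L_hL_c-L_cL_h)\in\DerV$. For $y=y_c+y_{c'}\in\VV(c,1)\oplus\VV(c',1)$, the Peirce rules give
\[
D_hc=h,\qquad D_hy=2h\circ(y_c-y_{c'})=:S_yh .
\]
The map $S_y$ is self-adjoint on $\HH$. If $y_c$ and $y_{c'}$ have eigenvalues $u_i$ and $u_j'$, the Peirce decomposition in a frame diagonalizing both shows that $S_y$ has the eigenvalues $u_i-u_j'$, each repeated $d$ times. Put $(y_1,y_2,y_3)=(x,-a,-w)$, so that $y_1+y_2+y_3=0$. Define a quadratic form on $\HH^3$ and a subspace by
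\[
Q(h_1,h_2,h_3)=\sum_{\nu=1}^3\ip{h_\nu}{S_{y_\nu}h_\nu},\qquad
\mathcal K=\Big\{(h_\nu)\in\HH^3:\sum_{\nu=1}^3S_{y_\nu}h_\nu=0\Big\}.
\]
We claim that
\begin{equation}\label{second}
\sgn(\mu')\,Q\ge0\quad\text{on }\mathcal K .
\end{equation}

By \eqref{onto}, the solutions $(X_1,X_2,X_3,\tau)\in\AutV^3\times\R$ of
\begin{equation}\label{constraint}
X_1y_1+X_2y_2+X_3y_3=\tau X_3(q-q')
\end{equation}
form a manifold near $(I,I,I,0)$, whose tangent space is given by the linearized equation. For $(h_\nu)\in\mathcal K$, the vector $(D_{h_1},D_{h_2},D_{h_3},0)$ is tangent. So there is a smooth curve of solutions with $\tau(0)=0$ and $X_\nu(\theta)=\exp D_\nu(\theta)$, where $D_\nu(\theta)=\theta D_{h_\nu}+O(\theta^2)$ is a derivation. Derivations are skew-adjoint, and $\ip{c}{Dy_\nu}=0$ for each derivation $D$ because $c\in\ZZ(y_\nu)$. Consequently
\[
\ip{c}{X_\nu(\theta)y_\nu}=\ip{c}{y_\nu}-\frac{\theta^2}{2}\ip{D_{h_\nu}c}{D_{h_\nu}y_\nu}+O(\theta^3).
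\]
Taking the inner product of \eqref{constraint} with $c$, we obtain
\[
\tau(\theta)=-\frac{\theta^2}{2}\,Q(h_1,h_2,h_3)+O(\theta^3).
\]
By \eqref{constraint} we also have $F(X_1x-X_2a)=f(\mu+\tau,\mu'-\tau,0,\dots,0)$. Near $\tau=0$, this is strictly decreasing in $\tau$ if $\mu'>0$ and strictly increasing if $\mu'<0$. Minimality gives $\sgn(\mu')\tau(\theta)\le0$ for small $\theta$, and \eqref{second} follows.

The codimension of $\mathcal K$ is at most $dmm'$. So $\sgn(\mu')Q$ has at most $dmm'$ negative eigenvalues.

\medskip
\emph{Step 4: counting signs.}
We count eigenvalues in groups of $d$. Let $\mu'>0$, and fix $j\le m'$. The form $Q$ receives one negative eigenvalue from $S_x$ for each $i$ with $t_i<t_j'$, and one from $S_{-a}$ for each $i$ with $s_i>s_j'$. It receives one more from $S_{-w}$, because $\mu$ exceeds the $j$th eigenvalue of $\mu'q'$. An index $i$ that satisfies neither inequality has $[s_j',t_j')\subseteq[s_i,t_i)$. There is at most one such $i$, and there is none if $[s_j',t_j')\not\subseteq J$. So each $j$ contributes at least $m$. Since $J'\not\subseteq J$, some $j$ contributes at least $m+1$. The total exceeds $mm'$, contrary to Step~3.

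Let $\mu'<0$. The form $-Q$ receives one negative eigenvalue for each $(i,j)$ with $t_i>t_j'$, and one for each $(i,j)$ with $s_i<s_j'$. Every $(i,j)$ satisfies one of these inequalities, since otherwise $t_i\le t_j'<s_j'\le s_i<t_i$. Both hold when $[s_i,t_i)$ meets $[t_j',s_j')$, and this happens for some $(i,j)$ because $J\cap J'\ne\emptyset$. Again the total exceeds $mm'$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\VV$ be simple, and let $f$ be lower semicontinuous and strictly sparsifying. Let $a,b\in\VV$, $\alpha=\lambda(a)$ and $\beta=\lambda(b)$. For $\bx\in\OO_b$, these four conditions are equivalent:
\begin{itemize}
\item[$(a)$] $\bx$ is a local minimizer of $F(x-a)$ on $\OO_b$.
\item[$(b)$] An automorphism maps $(a,\bx)$ to the layered pair of $(\alpha,\beta)$.
\item[$(c)$] $\lambda(\bx-a)=\omega(\alpha,\beta)$.
\item[$(d)$] $\bx$ is a global minimizer of $F(x-a)$ on $\OO_b$.
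\end{itemize}
The minimizers do not depend on $f$, and they form a single orbit of the group $\{X\in\AutV:Xa=a\}$. They operator commute with $a$ if and only if every nonempty layer is an interval.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. Consider a block of $(a,\bx)$. Two nonzero eigenvalues $\sigma\pm\rho$ of $\bx_\ell-a_\ell$ would have $\rho\ne|\sigma|$. A small change of $\rho$ would then decrease $f$, contrary to Lemma~\ref{lem:block}$(b)$. So Lemma~\ref{lem:normal} applies. Counting functions add over blocks, and therefore
\[
\xi=\sum_{\mu_\ell>0}\one_{J_\ell}-\sum_{\mu_\ell<0}\one_{J_\ell}.
\]
By Lemma~\ref{lem:block}$(a)$ with $c=c_\ell+c_{\ell'}$, Lemma~\ref{lem:two} applies to any two blocks occurring here. Thus the sets in each sum form a chain, and the sets of one sum are disjoint from those of the other. It follows that the $k$th largest set of the first sum is $I_k$, and the $k$th largest set of the second is $I_{-k}$. The blocks with $\mu_\ell=0$ carry the remaining entries of $\alpha$. Hence the normal form of Lemma~\ref{lem:normal} is the layered pair.

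$(b)\Rightarrow(c)$. In $M(I_k,\sgn k)$, the difference of the two matrices has the single nonzero eigenvalue $\sgn(k)|I_k|$.

$(c)\Rightarrow(d)$. A global minimizer exists because $\OO_b$ is compact and $F$ is lower semicontinuous. It satisfies $(a)$, hence $(c)$. So the minimum is $f(\omega(\alpha,\beta))$.

The implication $(d)\Rightarrow(a)$ is trivial. The last assertions follow from $(b)$, since the matrices of $M(J,\varepsilon)$ commute only when they have order one.
\end{proof}

\begin{corollary}\label{cor:value}
Let $\VV$ be simple, and let $f$ be lower semicontinuous and sparsifying. Then
\begin{equation}\label{min}
\min_{x\in\OO_b}F(x-a)=f\big(\omega(\lambda(a),\lambda(b))\big),
\end{equation}
and the minimum is attained at the points described in Theorem~\ref{th:main}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to $f(u)+\delta\sum_i|u_i|^{1/2}$ and let $\delta\downarrow0$.
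\end{proof}

In rank two, Definition~\ref{def:sp} is also necessary for \eqref{min} to hold for all $a,b$. There $\lambda(x-a)=(\sigma+\rho,\sigma-\rho)$, where $\sigma$ is fixed and $\rho$ ranges over a compact interval in $[0,\infty)$. Both $\sigma$ and the interval can be prescribed by choosing $a$ and $b$, and $\omega$ corresponds to the point of the interval nearest to $|\sigma|$.

We now pass to an arbitrary algebra $\VV=\VV_1\times\dots\times\VV_K$ with simple factors $\VV_j$. For $x=(x^1,\dots,x^K)$ put $\Lambda(x)=(\lambda(x^1),\dots,\lambda(x^K))\in\R^n$. For $\beta=(\beta^1,\dots,\beta^K)\in\Lambda(\VV)$ put
\[
\Omega_a(\beta)=\big(\omega(\lambda(a^1),\beta^1),\dots,\omega(\lambda(a^K),\beta^K)\big).
\]

\begin{theorem}\label{th:transfer}
Let $\EE\subseteq\VV$ be weakly spectral, and let $f$ be lower semicontinuous and strictly sparsifying. A point $\bx\in\EE$ is a local minimizer of $F(x-a)$ on $\EE$ if and only if
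\begin{itemize}
\item[$(a)$] $\Lambda(\bx-a)=\Omega_a(\Lambda(\bx))$, and
\item[$(b)$] $\Lambda(\bx)$ is a local minimizer of $f\circ\Omega_a$ on $\Lambda(\EE)$.
\end{itemize}
\end{theorem}

\begin{proof}
By (J3), $\EE=\Lambda^{-1}(\Lambda(\EE))$. Applying \eqref{min} to one factor at a time gives $F(x-a)\ge f(\Omega_a(\Lambda(x)))$ for all $x$. Together with the continuity of $\Lambda$, this shows that $(a)$ and $(b)$ are sufficient.

Conversely, let $\bx$ be a local minimizer. Theorem~\ref{th:main}, applied in each factor with the other factors frozen, gives $(a)$. If $(b)$ fails, there are $\beta_k\in\Lambda(\EE)$ with $\beta_k\to\Lambda(\bx)$ and $f(\Omega_a(\beta_k))<F(\bx-a)$. By Theorem~\ref{th:main} we can choose $x_k\in\EE$ with $\Lambda(x_k)=\beta_k$ and $\Lambda(x_k-a)=\Omega_a(\beta_k)$. Along a subsequence, $x_k\to x_*$. By continuity, $\Lambda(x_*)=\Lambda(\bx)$ and $x_*$ satisfies $(a)$. The uniqueness in Theorem~\ref{th:main} provides $X\in\AutV$ with $Xa=a$ and $Xx_*=\bx$. Then $Xx_k\in\EE$ tends to $\bx$, while $F(Xx_k-a)=F(x_k-a)<F(\bx-a)$. This is a contradiction.
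\end{proof}

Maximizers behave differently. For $\beta\in\R^n$ and $0\le k<n$, write $\beta^{(k)}=(\beta_{k+1},\dots,\beta_n,\beta_1,\dots,\beta_k)$.

\begin{theorem}\label{th:max}
Let $f$ be strictly sparsifying and let $\bx$ be a local maximizer of $F(x-a)$ on a weakly spectral set. Then $\bx$ operator commutes with $a$. If $\VV$ is simple, there are a Jordan frame $\{e_i\}$ and an integer $k$ such that
\[
a=\sum_i\lambda_i(a)e_i,\qquad \bx=\sum_i\lambda(\bx)^{(k)}_ie_i .
\]
Moreover, for a simple $\VV$ and any continuous sparsifying $f$,
\begin{equation}\label{max}
\max_{x\in\OO_b}F(x-a)=\max_{0\le k<n}f\big(\lambda(b)^{(k)}-\lambda(a)\big).
\end{equation}
\end{theorem}

\begin{proof}
By working in each factor, we may assume that $\VV$ is simple. In a block of $(a,\bx)$, two different eigenvalues of $\bx_\ell-a_\ell$ would have a positive half-gap, contrary to Lemma~\ref{lem:block}$(b)$. So $\bx_\ell-a_\ell\in\R c_\ell$, and irreducibility forces the block to have rank one. Thus $a=\sum_i\alpha_ie_i$ and $\bx=\sum_i\gamma_ie_i$ in one frame.

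Put $w_i=\gamma_i-\alpha_i$ and $\Delta_{ij}=(\gamma_i-\gamma_j)(\alpha_i-\alpha_j)$. For $i\ne j$, take $h\in\VV_{ij}$ with $h^2=e_i+e_j$, and replace the part $\gamma_ie_i+\gamma_je_j$ of $\bx$ by
\[
\tfrac12(\gamma_i+\gamma_j)(e_i+e_j)+\tfrac12(\gamma_i-\gamma_j)\big(\cos\theta\,(e_i-e_j)+\sin\theta\,h\big).
\]
This defines a curve in $\OO_{\bx}$. Along it, the eigenvalues $w_i,w_j$ of $\bx-a$ become two numbers with the same sum and with half-gap $\rho$ given by
\[
4\rho^2=(w_i-w_j)^2+2\Delta_{ij}(1-\cos\theta).
\]
If $w_iw_j\le0$, increasing the half-gap increases $f$, so $\Delta_{ij}\le0$. If $w_iw_j\ge0$, decreasing it increases $f$, so $\Delta_{ij}\ge0$.

Let $T=\{i:w_i>0\}$. Within $T$, and within its complement, we have $\Delta_{ij}\ge0$. So each of these two sets can be ordered to make both $\alpha$ and $\gamma$ nonincreasing on it. For $i\in T$ and $j\notin T$ we have $\Delta_{ij}\le0$ and $\gamma_i-\gamma_j>\alpha_i-\alpha_j$, whence $\gamma_i\ge\gamma_j$ and $\alpha_i\le\alpha_j$. Listing the complement of $T$ first, we obtain $\alpha=\lambda(a)$ and $\gamma=\lambda(\bx)^{(k)}$ with $k\equiv|T|\pmod n$.

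Every cyclic matching is feasible, so \eqref{max} holds in the strict case. The general case follows by the perturbation used in Corollary~\ref{cor:value}.
\end{proof}

In contrast with Theorem~\ref{th:main}, a local maximizer on an orbit need not be global; see Example~\ref{ex:two}.

\section{Optimization of concave and redescending losses over orbits}\label{sec:app}

Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and concave with $\phi(0)=0$. Let $A,B$ be real or complex matrices of the same size, with nonincreasing singular values $\alpha=\sigma(A)$ and $\beta=\sigma(B)$ in $\R^n$. The concave Mirsky inequality \cite{Au,YS,Fo}, in its form with all singular values, states that
\begin{equation}\label{mirsky}
\sum_i\phi(\sigma_i(B-A))\ge\sum_i|\phi(\beta_i)-\phi(\alpha_i)| .
\end{equation}
We can now find the largest function of $\alpha$ and $\beta$ that may stand on the right.

\begin{corollary}\label{cor:mirsky}
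Let $\xi=N_\beta-N_\alpha$ and $\eta_k=|\{t:|\xi(t)|\ge k\}|$. With $U,W$ ranging over the orthogonal or unitary matrices,
\[
\min_{U,W}\sum_i\phi\big(\sigma_i(UBW-A)\big)=\sum_{k\ge1}\phi(\eta_k)\ \ge\ \sum_i|\phi(\beta_i)-\phi(\alpha_i)| .
\]
\end{corollary}

\begin{proof}
The Hermitian dilations $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ of $Y=A$ and $Y=UBW$ have spectral shift function $\xi(t)-\xi(-t)$ almost everywhere. Since $\xi$ vanishes on $(-\infty,0)$, the layers of index $k$ and $-k$ both have length $\eta_k$. Corollary~\ref{cor:value}, with $f(u)=\sum_i\phi(|u_i|)$, shows that $\sum_k\phi(\eta_k)$ is a lower bound.

Because $\alpha$ and $\beta$ are ordered, no interval $[\alpha_i,\beta_i)$ meets an interval $[\beta_j,\alpha_j)$. Hence the positive and negative parts of $\xi$ are $\xi_+=\sum_i\one_{[\alpha_i,\beta_i)}$ and $\xi_-=\sum_i\one_{[\beta_i,\alpha_i)}$. Change the signs of both $\alpha_i$ and $\beta_i$ whenever $\beta_i<\alpha_i$. The new vectors have spectral shift function $\xi_+(t)+\xi_-(-t)$ almost everywhere, with layers of lengths $\eta_k$. Their layered pair consists of real matrices with singular values $\alpha$ and $\beta$, whose difference has singular values $\eta_k$. Padding with zeros and using singular value decompositions, we see that the bound is attained.

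Finally, since $\phi'$ is nonincreasing,
\[
\sum_i|\phi(\beta_i)-\phi(\alpha_i)|=\int_0^\infty|\xi|\,\phi'=\sum_k\int_{\{|\xi|\ge k\}}\phi'\le\sum_k\phi(\eta_k).\qedhere
\]
\end{proof}

The gain can be arbitrarily large. For $\phi(t)=t^p$ with $0<p<1$, adding a large constant to all $\alpha_i$ and $\beta_i$ sends the right side of \eqref{mirsky} to zero and leaves every $\eta_k$ unchanged.

We turn to the losses of Example~\ref{ex:cauchy}, which are in general neither Schur-convex nor sparsifying.

\begin{definition}
An even $C^1$ function $\phi:\R\to\R$ is a \emph{redescending loss} with threshold $r>0$ if $\phi'$ is nonnegative on $[0,\infty)$, nondecreasing on $[0,r]$ and nonincreasing on $[r,\infty)$.
\end{definition}

Examples are $\log(1+t^2)$, $1-e^{-t^2}$, $t^2/(1+t^2)$ and Tukey's biweight. We write $\tr\phi(w)=\sum_i\phi(\lambda_i(w))$. Splitting a robust loss into an inlier part and an outlier part is a familiar device; see \cite{GY}. We need a splitting in which the outlier part is concave. It is provided by the modulus of continuity
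\[
\psi(v)=\sup_{s\in\R}\,[\phi(s+v)-\phi(s)],
\]
as the next lemma shows. Its proof is in the Appendix.

\begin{lemma}\label{lem:psi}
The function $\psi$ is even, nonnegative and concave on $[0,\infty)$, with $\psi(0)=0$. Both $\phi$ and $\psi$ are Lipschitz with constant $L=\phi'(r)$, and
\begin{equation}\label{split}
\phi(t)=\min_{|s|\le r}\,[\phi(s)+\psi(t-s)]\qquad\text{for all }t\in\R .
\end{equation}
\end{lemma}

For $\alpha=\lambda(a)$ and $\beta=\lambda(b)$, define
\begin{gather*}
\Gamma=\{\gamma\in\R^n:\gamma_1\ge\dots\ge\gamma_n,\ \|\gamma-\alpha\|_\infty\le r\},\\
\Phi(\gamma)=\sum_i\phi(\gamma_i-\alpha_i)+\sum_i\psi\big(\omega_i(\gamma,\beta)\big).
\end{gather*}
The compact set $\Gamma$ is a lattice under the coordinatewise maximum $\vee$ and minimum $\wedge$.

\begin{theorem}\label{th:robust}
Let $\VV$ be simple and let $\phi$ be a redescending loss.
\begin{itemize}
\item[$(a)$] $\displaystyle\min_{x\in\OO_b}\tr\phi(x-a)=\min_{\gamma\in\Gamma}\Phi(\gamma)$.
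\item[$(b)$] $\Phi(\gamma\vee\gamma')+\Phi(\gamma\wedge\gamma')\le\Phi(\gamma)+\Phi(\gamma')$ for all $\gamma,\gamma'\in\Gamma$.
\item[$(c)$] Given $\alpha$, $\beta$ and $\epsilon>0$, a point of $\Gamma$ whose value is within $\epsilon$ of the minimum can be found with a number of arithmetic operations and evaluations of $\phi$ and $\psi$ that is polynomial in $n$ and $Lr/\epsilon$.
\item[$(d)$] Suppose that $\phi'$ is strictly monotone on $[0,r]$ and on $[r,\infty)$. If $\bx$ is a local minimizer of $\tr\phi(x-a)$ on a weakly spectral set, then in each block $\bx_\ell-a_\ell$ is a multiple of the unit $c_\ell$ plus a multiple of a primitive idempotent.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ We use Lidskii's majorization $\lambda(y+u)-\lambda(y)\prec\lambda(u)$, which holds in every Euclidean Jordan algebra \cite[Theorem~5.1]{JJL}. Suppose that the eigenvalues of $u$ lie in $[-r,r]$, where $\phi$ is convex. Then the numbers $\lambda_i(y+u)-\lambda_i(y)$ lie there too, and
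\begin{equation}\label{lidskii}
\sum_i\phi\big(\lambda_i(y+u)-\lambda_i(y)\big)\le\tr\phi(u).
\end{equation}

Let $x\in\OO_b$. Applying \eqref{split} in a frame of $x-a$, write $x-a=u+w$, where the eigenvalues of $u$ lie in $[-r,r]$ and $\tr\phi(x-a)=\tr\phi(u)+\tr\psi(w)$. Then $\gamma=\lambda(a+u)$ belongs to $\Gamma$. Inequality \eqref{lidskii} with $y=a$, and Corollary~\ref{cor:value} for $w=x-(a+u)$, give $\tr\phi(x-a)\ge\Phi(\gamma)$.

Conversely, let $\gamma\in\Gamma$. Write $a=\sum_i\alpha_ie_i$ and put $u=\sum_i(\gamma_i-\alpha_i)e_i$. By Theorem~\ref{th:main}, there is $x\in\OO_b$ such that $w=x-(a+u)$ has eigenvalues $\omega(\gamma,\beta)$. By the definition of $\psi$ and by \eqref{lidskii} with $y=w$,
\[
\tr\phi(x-a)\le\sum_i\phi\big(\lambda_i(w+u)-\lambda_i(w)\big)+\tr\psi(w)\le\tr\phi(u)+\tr\psi(w)=\Phi(\gamma).
\]

$(b)$ The first sum in $\Phi$ is separable, so it contributes equally to both sides. For ordered vectors, $N_{\gamma\vee\gamma'}=\max(N_\gamma,N_{\gamma'})$ and $N_{\gamma\wedge\gamma'}=\min(N_\gamma,N_{\gamma'})$. Let $I_k$ and $I_k'$ be the layers of $(\gamma,\beta)$ and $(\gamma',\beta)$. The layers of index $k$ for $\gamma\vee\gamma'$ and $\gamma\wedge\gamma'$ are then $I_k\cap I_k'$ and $I_k\cup I_k'$, in some order. Their lengths have the same sum as $|I_k|$ and $|I_k'|$, and are at least as far apart. By concavity,
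\[
\psi(|I_k\cap I_k'|)+\psi(|I_k\cup I_k'|)\le\psi(|I_k|)+\psi(|I_k'|).
\]
Summing over $k$ proves $(b)$.

$(c)$ We may assume that $L>0$. Put $\delta=\epsilon/(2Ln)$, and let $G$ be the set of the numbers $\alpha_i-r+j\delta$ with $1\le i\le n$ and integer $0\le j\le2r/\delta$. Rounding each coordinate of $\gamma\in\Gamma$ down to $G$ keeps $\gamma$ in $\Gamma$. By \eqref{lip} and Lemma~\ref{lem:psi}, it changes $\Phi$ by at most $2Ln\delta=\epsilon$. So it suffices to minimize $\Phi$ on $\Gamma\cap G^n$.

The map $\gamma\mapsto\{(i,g):g\in G,\ g\le\gamma_i\}$ identifies this lattice with a family of subsets of a set of $n|G|\le n^2(1+2r/\delta)$ elements. The family is closed under unions and intersections. Its least and greatest members, and the least member containing a given element, are read off from the constraints defining $\Gamma$. A submodular function on a family given in this way can be minimized with a number of evaluations and operations polynomial in the size of the ground set \cite{Sch}.

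$(d)$ By Lemma~\ref{lem:block}$(b)$, the eigenvalues $u_i$ of $\bx_\ell-a_\ell$ locally minimize $\sum_i\phi(u_i)$ for a fixed sum. So all $\phi'(u_i)$ are equal, and the $u_i$ lying in $[-r,r]$ coincide. Two eigenvalues outside $[-r,r]$ cannot have opposite signs, since their derivatives would have opposite signs. They cannot have the same sign, since moving them apart would lower the value by strict concavity. Hence all eigenvalues but at most one are equal.
\end{proof}

The proof of $(a)$ is constructive. From any $\gamma\in\Gamma$, the layered pair of $(\gamma,\beta)$ and formula \eqref{lowner} produce a point of $\OO_b$ of value at most $\Phi(\gamma)$. The bound in $(c)$ is polynomial in $1/\epsilon$, and we do not know whether a bound polynomial in $\log(1/\epsilon)$ is possible.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
If $\mu_\ell=0$, then $x_\ell=a_\ell$, and irreducibility forces the block to have rank one. Otherwise $x_\ell-a_\ell=\mu_\ell q_\ell$ with $q_\ell$ a primitive idempotent. In each block, choose a frame in which $a_\ell$ is diagonal with nonincreasing entries. By (J3), we may assume that these frames, listed in the prescribed order, form the diagonal frame $\{e_i\}$ of $\Sn$.

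Let $\mu_\ell\ne0$. Then $\ip{q_\ell}{e_i}>0$ for every $e_i$ in the block. Otherwise $q_\ell\circ e_i=0$, and $e_i\ne c_\ell$ would reduce the block.

Let $i(\ell)$ be the first index of the block. We claim that a further automorphism fixing all $e_i$ makes the components of all $q_\ell$ in the spaces $\VV_{i(\ell)j}$ real and nonnegative.
\begin{itemize}
\item[-] For Hermitian matrices over $\R$, $\mathbb C$ or $\mathbb H$, conjugate by a diagonal unitary matrix whose entries at the indices $i(\ell)$ equal $1$.
\item[-] In rank two, every orthogonal map of $\VV_{12}$ extends to an automorphism fixing the frame.
\item[-] In the Albert algebra, at most two Peirce spaces are involved. The stabilizer $\operatorname{Spin}(8)$ of the frame is transitive on the unit sphere of the first. The stabilizer $\operatorname{Spin}(7)$ of a point of that sphere is transitive on the unit sphere of the second \cite[Chapter~14]{Ha}.
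\end{itemize}

Next we show that each $q=q_\ell$ lies in $\Sn$. Put $i=i(\ell)$, and let $q=q^{(1)}+q^{(1/2)}+q^{(0)}$ be its Peirce decomposition with respect to $e_i$. The first two terms lie in $\Sn$. By (J2),
\[
\ip{q}{e_i}\,q=2q\circ(q\circ e_i)-q\circ e_i .
\]
Taking components in $\VV(e_i,0)$ shows that $\ip{q}{e_i}q^{(0)}$ is the component of $(q^{(1/2)})^2$ in that space. Hence $q^{(0)}\in\Sn$.

Within its block, $q_\ell$ is thus a real projection of rank one with positive diagonal and nonnegative first row. So $\mu_\ell q_\ell=\sgn(\mu_\ell)zz^T$, where $z$ has positive entries. If $a_\ell$ had a repeated eigenvalue, it would have a real unit eigenvector $v$ orthogonal to $z$, and $vv^T\neq c_\ell$ would reduce the block. Therefore the diagonal entries of $a_\ell$ are distinct, and Section~\ref{sec:layers} shows that the block has the form $M(J_\ell,\sgn\mu_\ell)$.
\end{proof}

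\begin{proof}[Proof of Lemma~\ref{lem:psi}]
The function $\psi$ is even because $\phi$ is even. It satisfies $\psi(0)=0$ and $\psi(v)\ge\phi(v)-\phi(0)\ge0$. The Lipschitz bounds follow from $|\phi'|\le L$.

Call $(s,t)$ \emph{balanced} if $0\le s\le r\le t$ and $\phi'(s)=\phi'(t)$, and let $\theta\geq0$ be this common value. Then $\phi'\ge\theta$ on $[s,t]$ and $\phi'\le\theta$ on the rest of $\R$. Hence
\begin{equation}\label{support}
\psi(v)\le\theta v+\int_s^t(\phi'-\theta)\qquad\text{for all }v\ge0 .
\end{equation}
Equality holds at $v=t-s$, where both sides equal $\phi(t)-\phi(s)$.

Every $v>0$ equals $t-s$ for some balanced pair. Indeed, the continuous function $s\mapsto\phi'(s)-\phi'(s+v)$ is nonpositive at $s=\max(0,r-v)$ and nonnegative at $s=r$. By \eqref{support}, $\psi$ has on $[0,\infty)$ an affine majorant touching it at any given $v>0$. So it is concave there.

The inequality $\phi(t)\le\phi(s)+\psi(t-s)$ holds by definition. For $|t|\le r$, equality holds with $s=t$. For $t>r$ we have $0=\phi'(0)\le\phi'(t)\le\phi'(r)$, so $(s,t)$ is balanced for some $s\in[0,r]$, and equality holds with this $s$. The case $t<-r$ follows by symmetry.
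\end{proof}

\begin{thebibliography}{99}

\bibitem{Au} K.\,M.\,R. Audenaert, A generalisation of Mirsky's singular value inequalities, arXiv:1410.4941.

\bibitem{Dr} S.\,W. Drury, Maximizing traces of matrix functions, \emph{Linear Algebra Appl.} 387 (2004), 221--234.

\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.

\bibitem{Fo} S. Foucart, Concave Mirsky inequality and low-rank recovery, \emph{SIAM J. Matrix Anal. Appl.} 39 (2018), 99--103.

\bibitem{GY} D. Geman and C. Yang, Nonlinear image recovery with half-quadratic regularization, \emph{IEEE Trans. Image Process.} 4 (1995), 932--946.

\bibitem{GJ} M.\,S. Gowda and J. Jeong, Commutation principles in Euclidean Jordan algebras and normal decomposition systems, \emph{SIAM J. Optim.} 27 (2017), 1390--1402.

\bibitem{GE} M. Gu and S.\,C. Eisenstat, A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem, \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 1266--1276.

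\bibitem{Ha} F.\,R. Harvey, \emph{Spinors and Calibrations}, Academic Press, 1990.

\bibitem{Ho} A. Horn, Eigenvalues of sums of Hermitian matrices, \emph{Pacific J. Math.} 12 (1962), 225--241.

\bibitem{HS} D. Hundertmark and B. Simon, An optimal $L^p$-bound on the Krein spectral shift function, \emph{J. Anal. Math.} 87 (2002), 199--208.

\bibitem{JJL} J. Jeong, Y.\,M. Jung and Y. Lim, Weak majorization, doubly substochastic maps, and some related inequalities in Euclidean Jordan algebras, \emph{Linear Algebra Appl.} 597 (2020), 133--154.

\bibitem{JS} J. Jeong and D. Sossa, Commutation principles for nonsmooth variational problems on Euclidean Jordan algebras, arXiv:2403.09578.

\bibitem{MRSo} P.\,G. Massey, N.\,B. Rios and D. Sossa, Commutation principles for optimization problems involving strictly Schur-convex functions in Euclidean Jordan algebras, arXiv:2504.19780.

\bibitem{MRSt} P. Massey, N.\,B. Rios and D. Stojanoff, Local Lidskii's theorems for unitarily invariant norms, \emph{Linear Algebra Appl.} 557 (2018), 34--61.

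\bibitem{Mc} P.\,R.\,W. McNamara, Necessary conditions for Schur-positivity, \emph{J. Algebraic Combin.} 28 (2008), 495--507.

\bibitem{RSS} H. Ram\'irez, A. Seeger and D. Sossa, Commutation principle for variational problems on Euclidean Jordan algebras, \emph{SIAM J. Optim.} 23 (2013), 687--694.

\bibitem{Sch} A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, \emph{J. Combin. Theory Ser. B} 80 (2000), 346--355.

\bibitem{Th} R.\,C. Thompson, The behavior of eigenvalues and singular values under perturbations of restricted rank, \emph{Linear Algebra Appl.} 13 (1976), 69--78.

\bibitem{YS} M.-C. Yue and A.\,M.-C. So, A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery, \emph{Appl. Comput. Harmon. Anal.} 40 (2016), 396--416.

\end{thebibliography}

\end{document}
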